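\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Convergence Proof for Anytime-Feasible Gradient Descent Under Gradient Uncertainty
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solver that may be interrupted at any moment should keep its iterates feasible, even when its gradients are inaccurate. Sharifi, Wang, and Fazlyab achieve this by combining a second-order cone program with backtracking. Their main theorem gives strict feasibility of all iterates and an $O(1/K)$ bound on the mean squared length of the search directions. Its proof rests on a descent theorem derived from the KKT system of a nonsmooth subproblem. We prove the same theorem, with the same constants, without that descent theorem. For each sufficiently small trial step, the Armijo test follows from comparing the search direction with one explicit multiple of itself. The argument is self-contained and uses no multipliers, subgradients, or first-order optimality conditions. It also covers initial points on the boundary of the feasible set.
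\end{abstract}

\section{INTRODUCTION}

In real-time control, the point handed to the system is often whichever iterate the solver holds when time runs out. That iterate must satisfy the constraints, although the gradients used to compute it may carry measurement or modeling errors.

The safe sequential second-order cone programming (SS-SOCP) method of Sharifi, Wang, and Fazlyab~\cite{source} is designed for this setting. Their main result \cite[Thm.~3]{source} states that, under bounded gradient errors, the iterates stay strictly feasible and the search directions are square summable, with an explicit bound. The crux is a lower bound on the step accepted by the line search. In~\cite{source}, this bound is reached through Slater's condition, the Karush--Kuhn--Tucker (KKT) system of the subproblem, and a descent theorem for the search direction.

In this note, we replace those three stages by one comparison. Let $u$ solve the subproblem, let $t$ be a trial step, and put
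\[
s=\gamma_1+L_0t/2,
\]
where $\gamma_1$ is the Armijo parameter and $L_0$ is the Lipschitz constant of the objective gradient. If $s<1$, then $su$ is admissible for the subproblem, so its cost is at least that of $u$. This inequality already implies that $t$ passes the Armijo test. The condition $s<1$ reads $t<2(1-\gamma_1)/L_0$, which is the threshold appearing in~\cite{source}.

\subsection{Related Work}

Feasible methods with quadratically constrained subproblems include the moving balls method~\cite{mba} and the line search methods of \cite{bilevel,ssqcqp}, which are the exact-gradient predecessors of SS-SOCP. The analyses in \cite[Thm.~1]{bilevel} and \cite[Thm.~1]{ssqcqp} obtain descent from KKT multipliers, as does the continuous-time analysis in \cite[Prop.~IV.5]{rsgf}. Our treatment of the feasibility test and our final telescoping sum are those of \cite{source,bilevel,ssqcqp}. Only the treatment of the Armijo test is different.

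Descent inequalities without multipliers are well known for other algorithms. For inner convex approximation methods, one follows from the minimum principle \cite[Lem.~7]{nova}. The closest argument to ours is that of Tseng and Yun \cite[Lem.~1]{tsengyun} for composite minimization; see also \cite[Prop.~2.4]{lss}. They compare a subproblem solution $u$ with $su$ and let $s\uparrow1$ to obtain a descent inequality, which is then used in the line search analysis. We borrow the comparison with $su$ from them. What we add is to tie $s$ to the trial step, so that neither the limit nor the intermediate inequality is needed. No result from these papers is invoked in our proofs.

\section{Background and Problem Statement}

\subsection{Problem Statement}

Write $[m]=\{1,\dots,m\}$, and let $\|\cdot\|$ be the Euclidean norm. The task is to minimize $f_0$ over
\[
\mathcal F=\{x\in\mathbb R^n \mid f_i(x)\le0,\ i\in[m]\},
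\]
where $f^\star=\inf_{\mathcal F}f_0$ is finite. A point is \emph{strictly feasible} if all $m$ inequalities are strict.

\begin{assumption}[Smoothness]\label{ass:smooth}
For $i=0,\dots,m$, the function $f_i:\mathbb R^n\to\mathbb R$ is differentiable and $\nabla f_i$ is $L_i$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient uncertainty]\label{ass:noise}
Function values are exact. At the current point $x$, the method receives vectors $g_i$ with
\[
\|\nabla f_i(x)-g_i\|\le\epsilon_i,\qquad i=0,\dots,m,
\]
for known $\epsilon_i\ge0$. Subject to these bounds, the $g_i$ are arbitrary and may change at every iteration.
\end{assumption}

Both assumptions are in force from now on.

\subsection{Safe Sequential SOCP}

We recall the method of \cite[Alg.~1]{source}. Fix $\alpha,w_1,\dots,w_m,t_{\mathrm{init}}>0$ and $\beta,\gamma_1,\gamma_2\in(0,1)$. At the current point $x$, abbreviate the worst-case slope of $f_i$ along $v$ by
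\[
p_i(v)=g_i^\top v+\epsilon_i\|v\|.
\]
The function $p_i$ is convex, and $p_i(sv)=s\,p_i(v)$ for $s\ge0$. The search direction $u=u(x)$ solves
\begin{align}
\min_v\quad & \varphi(v):=p_0(v)+\tfrac12\|v\|^2 \label{eq:socp}\\
\text{s.t.}\quad & p_i(v)+w_i\|v\|^2\le-\alpha f_i(x),\quad i\in[m].\notag
\end{align}
We call $v$ \emph{admissible} if it satisfies these constraints.

The line search tries $t=t_{\mathrm{init}},\beta t_{\mathrm{init}},\beta^2t_{\mathrm{init}},\dots$ and accepts the first value that passes the Armijo and feasibility tests
\begin{align}
f_0(x+tu)&\le f_0(x)-\gamma_1t\|u\|^2, \label{eq:armijo}\\
f_i(x+tu)&\le(1-\gamma_2)f_i(x),\quad i\in[m]. \label{eq:feas}
\end{align}
With $t^k$ the step accepted at $x^k$, the next iterate is
\begin{equation}\label{eq:update}
x^{k+1}=x^k+t^ku(x^k).
\end{equation}
The algorithm in~\cite{source} also has an iteration budget and a stopping tolerance. These only truncate the sequence, so we study the untruncated iteration. For a stopped run, the finite-$K$ bounds below hold up to the number of steps taken.

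\section{Analysis of Sequential SOCP}

\subsection{Shortening the Search Direction}

We need one elementary fact about the subproblem.

\begin{lemma}[Shortened directions]\label{lem:short}
If $x\in\mathcal F$, then \eqref{eq:socp} has a unique solution $u$, and $su$ is admissible for every $s\in[0,1]$.
\end{lemma}
\begin{proof}
The admissible set is closed and convex, and it contains $0$ because $f_i(x)\le0$. The cost $\varphi$ is continuous, coercive, and strictly convex.
\end{proof}

\subsection{Convergence with Safeguarded Backtracking}

Reading a quotient with $L_i=0$ as $+\infty$, define
\begin{align*}
\tau&=\min\Big\{\frac{2(1-\gamma_1)}{L_0},\ \min_{i\in[m]}\frac{2w_i}{L_i},\ \frac{\gamma_2}{\alpha}\Big\},\\
t_{\min}&=\beta\min\{\tau,t_{\mathrm{init}}\}>0.
\end{align*}
This $t_{\min}$ is the constant of \cite[Prop.~1]{source}.

\begin{proposition}[Accepted steps]\label{prop:step}
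At any $x\in\mathcal F$, every $t\in(0,\tau)$ passes \eqref{eq:armijo} and \eqref{eq:feas}. Hence the line search terminates, and the step it accepts is at least $t_{\min}$.
\end{proposition}
\begin{proof}
See Section~\ref{proof:step}.
\end{proof}

The main theorem follows. For a strictly feasible $x^0$, it is \cite[Thm.~3]{source}.

\begin{theorem}[Feasibility and convergence]\label{thm:main}
For every $x^0\in\mathcal F$, the iteration \eqref{eq:update} is well defined and
\begin{equation}\label{eq:margin}
f_i(x^K)\le(1-\gamma_2)^Kf_i(x^0),\quad i\in[m],\ K\ge0.
\end{equation}
Thus all iterates are feasible, and they are all strictly feasible if $x^0$ is. For every $K\ge1$,
\begin{equation}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\|u(x^k)\|^2\le\frac{f_0(x^0)-f^\star}{\gamma_1t_{\min}K}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\sum_{k=0}^{\infty}\|u(x^k)\|^2\le\frac{f_0(x^0)-f^\star}{\gamma_1t_{\min}},
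\end{equation}
and $\|u(x^k)\|\to0$.
\end{theorem}
\begin{proof}
See Section~\ref{proof:main}.
\end{proof}

The other two theorems of that paper \cite[Thms.~1 and~2]{source} play no part in this proof. For completeness, we show that they too follow by comparing values of $\varphi$.

\begin{proposition}[Descent and stationarity]\label{prop:other}
Let $x\in\mathcal F$ and $u=u(x)$.
\begin{enumerate}
\item[(a)] $\nabla f_0(x)^\top u\le-\|u\|^2$.
\item[(b)] If $x$ is strictly feasible and $u=0$, then $\|\nabla f_0(x)\|\le2\epsilon_0$. That is, $x$ is a $2\epsilon_0$-KKT point with zero multipliers.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{proof:other}.
\end{proof}

\section{Comparison with Existing Proofs}

\paragraph{The multiplier argument}
To verify the Armijo test, \cite{source} checks Slater's condition and applies the KKT theorem for nonsmooth convex programs. It then computes the subdifferential of the norm, separates the cases $u=0$ and $u\ne0$, and uses complementary slackness to find the sign of the multiplier terms. The outcome is Proposition~\ref{prop:other}(a), which is inserted into a smoothness bound. Here the chain \eqref{eq:key} does all of this work, directly from the definition of a minimizer.

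\paragraph{Arguments without multipliers}
The obvious shortcut is to compare $u$ with $0$. This gives only $p_0(u)\le-\frac12\|u\|^2$, which certifies the Armijo test for $L_0t\le1-2\gamma_1$. It loses the constant, and it certifies no step at all when $\gamma_1>1/2$. One could recover the full theorem by adapting \cite{nova} or \cite{tsengyun} to prove Proposition~\ref{prop:other}(a) first, through a variational inequality or a limit. Our gain over such an adaptation is smaller than our gain over~\cite{source}: it is the removal of that preliminary step. Nothing is lost by stopping at $s<1$, since backtracking only needs the tests to hold on the \emph{open} interval $(0,\tau)$.

\section{Conclusion}

The convergence theorem for SS-SOCP follows from a smoothness bound, a comparison of $u$ with $(\gamma_1+L_0t/2)u$, and a telescoping sum. The constants and parameter ranges of~\cite{source} are preserved, and the initial point need only be feasible. As in~\cite{source}, the conclusion concerns the lengths of the search directions. It does not assert that the iterates converge.

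\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:step}}\label{proof:step}
\begin{proof}
Let $u=u(x)$ and $0<t<\tau$. For $i=0,\dots,m$ and $\theta\in[0,1]$, Assumptions~\ref{ass:smooth} and~\ref{ass:noise} give $\|\nabla f_i(x+\theta tu)-g_i\|\le\epsilon_i+\theta tL_i\|u\|$. By the Cauchy--Schwarz inequality,
\begin{align}
\frac{f_i(x+tu)-f_i(x)}{t}
&=\int_0^1\nabla f_i(x+\theta tu)^\top u\,d\theta\notag\\
&\le p_i(u)+\frac{L_it}{2}\|u\|^2. \label{eq:slope}
\end{align}

\noindent\textit{Armijo test:}
Put $s=\gamma_1+L_0t/2$. Since $t<\tau$, we have $0<s<1$, so $su$ is admissible by Lemma~\ref{lem:short}. As $u$ is a minimizer,
\begin{align}
0\ge\frac{\varphi(u)-\varphi(su)}{1-s}
&=p_0(u)+\frac{1+s}{2}\|u\|^2\notag\\
&\ge p_0(u)+s\|u\|^2 \label{eq:key}\\
&\ge\frac{f_0(x+tu)-f_0(x)}{t}+\gamma_1\|u\|^2,\notag
\end{align}
where the last step is \eqref{eq:slope} with $i=0$. This is \eqref{eq:armijo}.

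\smallskip
\noindent\textit{Feasibility test:}
Let $i\in[m]$. Since $L_it/2\le w_i$ and $u$ is admissible, the right side of \eqref{eq:slope} is at most $-\alpha f_i(x)$. Using $\alpha t\le\gamma_2$ and $f_i(x)\le0$, we get
\[
f_i(x+tu)\le(1-\alpha t)f_i(x)\le(1-\gamma_2)f_i(x).
\]

Every rejected trial step is therefore at least $\tau$, so the search terminates. The accepted step is either $t_{\mathrm{init}}$ or $\beta$ times a rejected step, and so it is at least $t_{\min}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}
\begin{proof}
If $x^k\in\mathcal F$, Proposition~\ref{prop:step} provides a step $t^k\ge t_{\min}$, and \eqref{eq:feas} gives $f_i(x^{k+1})\le(1-\gamma_2)f_i(x^k)\le0$ for $i\in[m]$. By induction, the iteration is well defined and \eqref{eq:margin} holds. Adding up \eqref{eq:armijo} over the first $K$ steps and using $x^K\in\mathcal F$,
\[
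\gamma_1t_{\min}\sum_{k=0}^{K-1}\|u(x^k)\|^2\le f_0(x^0)-f_0(x^K)\le f_0(x^0)-f^\star.
\]
This proves \eqref{eq:rate} and, since $K$ is arbitrary, \eqref{eq:sum}. The terms of a convergent series tend to zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:other}}\label{proof:other}
\begin{proof}
(a) By Lemma~\ref{lem:short}, the first line of \eqref{eq:key} holds for every $s\in[0,1)$. Letting $s\uparrow1$ gives $p_0(u)\le-\|u\|^2$. Assumption~\ref{ass:noise} gives $\nabla f_0(x)^\top u\le p_0(u)$.

(b) The constraints of \eqref{eq:socp} are strict at $v=0$, so $-sg_0$ is admissible for all small $s>0$. Since $0$ is the minimizer,
\[
0\le\varphi(-sg_0)=s\|g_0\|\big(\epsilon_0-(1-s/2)\|g_0\|\big).
\]
Dividing by $s$ and letting $s\downarrow0$ yields $\|g_0\|\le\epsilon_0$. Hence $\|\nabla f_0(x)\|\le\|g_0\|+\epsilon_0\le2\epsilon_0$.
\end{proof}

\end{document}
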